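# Quantized Transitions in the Adiabatic Encoding of MPS Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adiabatic encoding turns a pre-trained matrix product state (MPS) classifier into a postselection-free quantum circuit by raising the weight $w$ of the rejected measurement outcome from 0 to 1. We ask what the circuits at intermediate weights can classify. For every $w_c\in(0,1)$ we construct a dataset on which this question has an exact asymptotic answer. A classifier of bond dimension two can be carried to $w=w_c$ with no change in its outputs. Beyond $w_c$, the classification margin is exponentially small for all gates and all subexponential bond dimensions. This is the first of an infinite sequence of sharp transitions at $w=w_c^r$. Between them, the optimal margin is constant and solves a rational approximation problem of degree $\lfloor\ln w/\ln w_c\rfloor$. The resulting staircase is given in closed form by elliptic integrals.

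*Introduction.—* MPS classifiers [1] can be trained classically and then embedded into quantum MPS (qMPS) circuits [2]. An exact embedding needs postselection, which typically succeeds with exponentially small probability. Murota [3] proposed to remove this overhead adiabatically. The unwanted outcome of each measurement is retained with weight $w$, and the gates are retrained while $w$ moves from 0 to 1. The method succeeded numerically on two datasets, with a dataset-dependent schedule. Any such schedule presupposes that a good classifier exists at each weight it visits.

Little is known about these intermediate models. Jäger *et al.* [4] studied a related interpolation, proved that the loss is monotone in a hyperparameter limiting postselection, and explored the dependence numerically. Postselection is known to add power to finite automata [5], and a function with a cheap sign representation can force exponentially small bias on efficient protocols [6]. These separations compare extreme cases and do not locate a threshold between them. Aaronson [7] and Mahadev and de Wolf [8] related postselection to rational approximation. In their setting postselection is unlimited, and the number of queries bounds the degree. A qMPS reads its entire input, so that bound gives no restriction here.

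In this work we determine the optimal margin as a function of $w$ for an explicit family of datasets. The weight itself fixes the degree of the available rational functions. Since the degree is an integer, the performance changes in jumps. At the last jump the margin collapses, and neither a slower schedule nor a subexponential increase in bond dimension prevents this. The jump can be placed at any weight, including weights arbitrarily close to 1.

*Preliminaries.—* We use binary inputs $x\in\{0,1\}^L$ with the feature map $b\mapsto|b\rangle$. A *weighted qMPS* of bond dimension $D$ has a memory $\mathbb C^D$, initially in $|0\rangle$. At site $j$, a unitary $U_j$ acts on the memory and the input qubit, and the outgoing qubit is measured. With $K^b_{j,m}=\langle m|U_j|b\rangle$, the memory is updated by

$$\Phi_j^b(\rho)=K^b_{j,0}\,\rho\,K^{b\dagger}_{j,0}+w\,K^b_{j,1}\,\rho\,K^{b\dagger}_{j,1}.$$

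A final measurement $\{\Pi_0,\Pi_1\}$ of the memory gives

$$F_\ell(x)=\operatorname{Tr}\big[\Pi_\ell\,\Phi_L^{x_L}\cdots\Phi_1^{x_1}(|0\rangle\langle0|)\big],\qquad P(\ell|x)=\frac{F_\ell(x)}{F_0(x)+F_1(x)}.$$

For $D=2$ this is the ansatz of Ref. [3], with one blank pixel prepended to initialize the memory. Our impossibility results use only that the maps are completely positive and satisfy

$$w\operatorname{Tr}\rho\le\operatorname{Tr}\Phi_j^b(\rho)\le\operatorname{Tr}\rho\qquad(\rho\ge0).\tag{1}$$

They therefore also cover other feature maps and fresh ancillas that are traced out at each site.

The *margin* of a classifier on a dataset $\mathcal D$ is

$$\Gamma=\min_{(x,\ell)\in\mathcal D}\big[P(\ell|x)-P(1-\ell|x)\big].$$

For small $\Gamma>0$, a majority vote needs $\Theta(\Gamma^{-2})$ accepted shots to label the hardest example reliably. We write $\Gamma^*(w,D)$ for the supremum of $\Gamma$ over all gates and final measurements.

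*An Artificial Dataset with a Critical Weight.—* Let $V_1,V_2,\dots$ run cyclically through the three gates

$$\frac{I+2i\sigma_x}{\sqrt5},\qquad\frac{I+2i\sigma_y}{\sqrt5},\qquad\frac{I+2i\sigma_z}{\sqrt5}.$$

Our data are labeled by a teacher MPS that applies these rotations and then attenuates one amplitude, as in postselected metrology [9].

**Definition 1 (Filtered-Rotation Dataset).** Fix $w_c\in(0,1)$ and disjoint sets $Y_0,Y_1\subset[-1,1]$, each a nonempty finite union of closed intervals of positive length. An input consists of $n$ bits followed by $T$ zeros, so $L=n+T$. Put $s=w_c^T$ and

$$V_n^{x_n}\cdots V_1^{x_1}|0\rangle=\alpha|0\rangle+\zeta|1\rangle,\qquad y(x)=\frac{s|\alpha|^2-|\zeta|^2}{s|\alpha|^2+|\zeta|^2}.\tag{2}$$

The dataset consists of all pairs $(x,\ell)$ with $y(x)\in Y_\ell$. The *sign dataset* is the case $Y_0=[\gamma,1]$, $Y_1=[-1,-\gamma]$, where $0<\gamma<1$.

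The teacher is the complex MPS of bond dimension two with matrices $V_j^{x_j}$ on the first $n$ sites and $\operatorname{diag}(\sqrt{w_c},1)$ on the blank sites. Its outputs are $(f_0,f_1)=(\sqrt s\,\alpha,\zeta)$, and $y$ is the difference of their normalized Born probabilities. Thus the sign dataset contains exactly the inputs on which the teacher has confidence at least $\gamma$.

**Lemma 1 (Lossless Encoding up to $w_c$).** There is a continuous path of two-qubit gates, defined for $0\le w\le w_c$, that starts at an exact embedding of the teacher and satisfies $P(0|x)-P(1|x)=y(x)$ throughout.

*Proof.* For $j\le n$, apply $V_j$ to the memory controlled on the input qubit, then apply a Hadamard gate to the input qubit. Both Kraus operators are $\pm V_j^{x_j}/\sqrt2$.

On a blank site, rotate the input to $\cos\tau|0\rangle+\sin\tau|1\rangle$ if the memory is in $|0\rangle$. This multiplies the two memory populations by $1-(1-w)\sin^2\tau$ and $1$. Choose

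$$\sin^2\tau=\frac{1-w_c}{1-w},\qquad 0\le\tau\le\frac\pi2 .$$

Then $F_\ell=[(1+w)/2]^n|f_\ell|^2$. At $w=0$ the postselected amplitudes are $2^{-n/2}f_\ell$. ∎

This path stops at $w_c$ because $\tau$ reaches $\pi/2$. We next show that no other choice of gates can continue it. The proofs of all three theorems are in the Supplemental Material.

From now on $w$, $w_c$ and $Y_\ell$ are fixed and $T\to\infty$. We call $D=D_T$ *subexponential* if $\ln D=o(T)$. For an integer $r\ge0$ we use the length condition

$$n\ge2000\,(r+1)\,T\ln(1/w_c).\tag{3}$$

Any fixed $r$ permits $L=\Theta(T)$. The choice $n=\lceil T\ln T\rceil$ eventually satisfies (3) for every $r$.

**Theorem 1 (Collapse above the Critical Weight).** *Consider the sign dataset, with (3) for $r=0$. Let $w_c<w\le1$ and let $D\ge2$ be subexponential. There is a constant $C=C(w,\gamma)$ such that, for all large $T$,*

$$\gamma w\left(\frac{w_c}{w}\right)^{T}\le\Gamma^*(w,D)\le(2D)^{C}\left(\frac{w_c}{w}\right)^{T}.$$

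For example, take $\gamma=0.99$ and $w_c=0.999$. Two-qubit gates keep margin $0.99$ all the way to $w=0.999$. At any larger fixed weight, every classifier of polynomial bond dimension either mislabels some example or needs exponentially many shots for it. The optimal margin stays positive, so a noiseless simulation that records only argmax accuracy could still report 100%.

To describe all weights, let $\mathcal R_r$ be the set of real rational functions with numerator and denominator of degree at most $r$ that map $[-1,1]$ into itself. Define

$$\Gamma_r=\sup_{R\in\mathcal R_r}\ \min_{\ell\in\{0,1\}}\ \min_{y\in Y_\ell}(-1)^\ell R(y).\tag{4}$$

In particular, $\Gamma_0=0$.

**Theorem 2 (Quantization of the Optimal Margin).** *Consider any filtered-rotation dataset. Let $r\ge0$, assume (3), and let $D\ge2^{r+2}$ be subexponential. Then*

$$\lim_{T\to\infty}\Gamma^*(w,D)=\Gamma_r\qquad\text{for}\qquad w_c^{\,r+1}<w<w_c^{\,r}.$$

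A memory of $r+2$ qubits therefore reaches the optimum, and $o(T)$ further qubits add nothing. Lowering $w$ also adds nothing until it crosses the next power of $w_c$.

The margin is a worst-case quantity. At the end of the encoding, the failure also holds on average.

**Theorem 3 (Chance-Level Loss without Postselection).** *Assume (3) for $r=0$, and fix closed intervals $I_\ell\subset Y_\ell\cap(-1,1)$ of positive length. Draw $\ell$ uniformly, then draw $x$ uniformly among the inputs with $y(x)\in I_\ell$. For all large $T$, every classifier with $w=1$ and bond dimension $D$ satisfies*

$$\mathbb E\,P(\ell|x)\le\tfrac12+CD^{22}w_c^{T/2},\qquad\mathbb E[-\ln P(\ell|x)]\ge\ln2-2CD^{22}w_c^{T/2},$$

*where $C$ depends only on $I_0$ and $I_1$.*

*Framework.—* We now explain the origin of the integer $r$. The label depends only on the angle $\vartheta=\arccos|\alpha|$, and it changes on the scale $\vartheta\sim\sqrt s$. A general classifier need not depend on $\vartheta$ alone, and its normalization $F_0+F_1$ can vary exponentially between inputs. The proof deals with this in three steps.

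(i) We cut the input into blocks and reweight each block so that no rare set of inputs dominates the normalization. Reweighting preserves the margin inequalities. This idea goes back to Forster's sign-rank bound [10], and we use a version due to Cohen *et al.* [11].

(ii) We average $F_\ell$ over inputs whose rotations have nearly the same product. The spectral gap of the gates [12] and Gowers's mixing estimate for quasirandom groups [13] bound any fixed number of derivatives of this average by a polynomial in $D$.

(iii) A classifier could still suppress the normalization near $\vartheta=0$. We exclude this by fixing the last $O(\ln D)$ data bits so that they rotate a region of large normalization to $\vartheta=0$. Only these bits and the blank sites then contribute factors of $w$, which makes the thresholds exact.

The result is a pair of even, nonnegative functions of $\vartheta$ whose sum near zero is at least $w^Te^{-o(T)}$. Their Taylor remainder after degree $2r$ is at most $s^{r+1}e^{o(T)}$ on the relevant scale. It is negligible when $w>w_c^{r+1}$, leaving a ratio of polynomials of degree $r$ in $\vartheta^2/s$.

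Conversely, interference among $r$ rotated qubits produces any such ratio in a branch of probability $\Omega(s^r)$. The blank sites suppress all other branches by $w^T$, which suffices when $w<w_c^r$.

*Exact Plateaus.—* For the sign dataset, (4) reduces to a problem solved by Zolotarev. Let $K$ be the complete elliptic integral of the first kind as a function of the modulus, and let $K'(\lambda)=K(\sqrt{1-\lambda^2})$.

**Corollary 1.** For the sign dataset and $r\ge1$, $\Gamma_r$ is the unique $\lambda\in(0,1)$ with

$$\frac{K(\lambda)}{K'(\lambda)}=r\,\frac{K(\gamma)}{K'(\gamma)}.$$

*Proof.* We use Zolotarev's theorem as stated in Ref. [14]. The least uniform error in approximating $\operatorname{sign}y$ on $[-1,-\gamma]\cup[\gamma,1]$ by a real rational function of degree at most $r$ is $(1-\lambda)/(1+\lambda)$. The extremal function is $2/(1+\lambda)$ times

$$\lambda\operatorname{sn}\!\Big(\frac{K(\lambda)}{K(\gamma)}\operatorname{sn}^{-1}(y/\gamma;\gamma);\lambda\Big).$$

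The displayed function is odd, maps $[\gamma,1]$ onto $[\lambda,1]$, and has modulus at most $\lambda$ on $[-\gamma,\gamma]$. Hence $\Gamma_r\ge\lambda$.

If $R\in\mathcal R_r$ achieves the value $\Gamma\ge0$ in (4), then $2R/(1+\Gamma)$ has error at most $(1-\Gamma)/(1+\Gamma)$. Hence $\Gamma\le\lambda$. ∎

The plateaus increase strictly with $r$, so every power $w_c^r$ with $r\ge1$ is a transition. The first two are $\Gamma_1=\gamma$ and $\Gamma_2=2\sqrt\gamma/(1+\gamma)$. In particular, for $w_c^2<w<w_c$ the two-qubit gates of Lemma 1 are asymptotically optimal among all subexponential bond dimensions. For $\gamma=0.1$ the staircase begins as follows.

| Weight $w$ | $(w_c,1]$ | $(w_c^2,w_c)$ | $(w_c^3,w_c^2)$ | $(w_c^4,w_c^3)$ | $(w_c^5,w_c^4)$ |
|---|---|---|---|---|---|
| Limiting optimal margin | 0 | 0.100 | 0.575 | 0.866 | 0.963 |

*Conclusion.—* We have found datasets on which the optimal margin of a weighted qMPS is an explicit staircase in the weight. Adiabatic encoding proceeds without loss up to a prescribed weight and then fails for every schedule, because no good classifier remains. This is compatible with the successes reported in Ref. [3], but it shows that success along most of a schedule does not guarantee that the schedule can be completed.

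Our datasets are artificial, and for $w<1$ our results concern the worst-case margin. It remains open whether the average loss has the same thresholds, and whether natural data show such transitions.

---

# Supplemental Material

## Smooth Profiles of a Weighted qMPS

We work on $\mathcal G=SU(2)/\{\pm I\}\cong SO(3)$ with normalized Haar measure. We use the bi-invariant distance inherited from the unit sphere $S^3=SU(2)$. Its unit-speed geodesics are $\vartheta\mapsto g\,e^{i\vartheta\,\vec n\cdot\vec\sigma}g'$ with $|\vec n|=1$. A ball of radius $\eta\le1$ has volume

$$v(\eta)=\frac{2\eta-\sin2\eta}{\pi}\ge\frac{\eta^3}{3}.$$

There is one irreducible representation $\pi_d$ of each odd dimension $d$, and in it $\vec n\cdot\vec\sigma$ has norm $d-1$.

The angle $\vartheta(g)=\arccos|\langle0|g|0\rangle|$ is the distance from $g$ to the diagonal subgroup, so it is 1-Lipschitz. With $V(x)=V_n^{x_n}\cdots V_1^{x_1}$, Eq. (2) becomes

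$$y=\frac{1-u}{1+u},\qquad u=\frac{|\zeta|^2}{s|\alpha|^2}=\frac{\tan^2\vartheta(V(x))}{s}.\tag{S1}$$

We use the theorem of Lubotzky, Phillips and Sarnak [12]: for every $d>1$,

$$\Big\|\sum_{i=1}^3\big(\pi_d(V_i)+\pi_d(V_i)^\dagger\big)\Big\|\le2\sqrt5.\tag{S2}$$

Unless stated otherwise, expectations and norms on finite sets refer to the uniform probability measure.

### Equidistribution

**Lemma 2.** Let $V$ be the ordered product of $V_j^{x_j}$ over $m\ge30$ consecutive sites with uniform bits. Let $\xi$ be independent and uniform in the ball of radius $\eta\le1$ about the identity. The density $q$ of $V\xi$ satisfies

$$\|q-1\|_2^2\le e^{-m/50}/v(\eta).$$

If $e^{-m/100}<v(\eta)$, every point of $\mathcal G$ is within $2\eta$ of a possible value of $V$.

*Proof.* Fix $d>1$, and let $A_1,A_2,A_3$ represent three consecutive gates. For a unit vector $\psi_0$, put $\psi_i=(I+A_i)\psi_{i-1}/2$ and $e_i=\|\psi_i-\psi_{i-1}\|$. The parallelogram law gives $1-\|\psi_3\|^2=\sum_ie_i^2$. The triangle inequality gives $\|(I-A_i)\psi_0\|\le2(e_1+\dots+e_i)$. By (S2) and Cauchy–Schwarz,

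$$\tfrac32<6-2\sqrt5\le\sum_{i=1}^3\|(I-A_i)\psi_0\|^2\le24\sum_{i=1}^3e_i^2 .$$

Therefore $\|\mathbb E\,\pi_d(V)\|^2\le(15/16)^{\lfloor m/3\rfloor}\le e^{-m/50}$. The density of $\xi$ has squared norm $1/v(\eta)$, so Plancherel's theorem gives the first claim.

If a point is farther than $2\eta$ from all values of $V$, then $q$ vanishes on a ball of radius $\eta$. This forces $v(\eta)\le e^{-m/50}/v(\eta)$, which proves the second claim. ∎

### Smoothing

Fix $r\ge0$ and put $k=4r+12$. Split an initial segment of the data bits into $k$ consecutive blocks $a=(a_1,\dots,a_k)$, each of length at least $160\ln(1/s)$. Let $V^{(t)}$ be the rotation of block $t$, and let $V(a)=V^{(k)}\cdots V^{(1)}$. Define

$$\widetilde V=V^{(k)}\xi_k\cdots V^{(1)}\xi_1,$$

where the $\xi_t$ are independent and uniform in the ball of radius $s$. Let $\kappa(a,g)$ be the density of $\widetilde V$ given $a$. It is continuous and nonnegative, and it vanishes when $\operatorname{dist}(g,V(a))>ks$. For a function $G(a)$, set

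$$p_G(g)=\mathbb E_a\big[G(a)\,\kappa(a,g)\big].$$

The map $G\mapsto p_G$ is linear, preserves inequalities, and satisfies $\int p_G=\mathbb EG$.

**Lemma 3.** For all large $T$, we have $\frac34\le p_1\le\frac54$. Moreover, suppose that

$$G(a)=\sum_ic_i\prod_{t=1}^k\phi_{i,t}(a_t),\qquad|\phi_{i,t}|\le1,\qquad\sum_i|c_i|\le\Lambda,$$

with complex values allowed. Then along every unit-speed geodesic, $p_G$ has continuous derivatives of all orders $j\le2r+2$, each bounded by $2^{k+1}\Lambda$.

*Proof.* Let $q_t$ be the density of $V^{(t)}\xi_t$. Lemma 2 gives $\|q_t-1\|_2^2\le3s^{1/5}\le\frac14$ for large $T$. Thus $|q_2*q_1-1|\le\frac14$ by Cauchy–Schwarz. Further convolution with probability densities preserves this bound, which proves the claim on $p_1$.

For the second claim it suffices to treat $G=\prod_t\phi_t(a_t)$. Then $p_G=\tilde q_k*\cdots*\tilde q_1$ with $|\tilde q_t|\le q_t$, so $\|\tilde q_t\|_2\le2$. As in Ref. [13], Plancherel's theorem bounds the Hilbert–Schmidt norm of $X_{t,d}=\int\tilde q_t\,\pi_d$ by $2/\sqrt d$. Fourier inversion gives

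$$p_G(g)=\sum_dd\operatorname{Tr}\big[X_{k,d}\cdots X_{1,d}\,\pi_d(g)^\dagger\big].$$

After $j\le2r+2$ differentiations, the $d$-th term is at most

$$d\cdot(2/\sqrt d)^k\cdot d^{\,j}\sqrt d\le2^kd^{-5/2}.$$

The differentiated series converges uniformly, and its sum is at most $2^{k+1}$. ∎

### Reweighting

The next lemma is the coherence-reducing reweighting of Ref. [11]. We include a proof for completeness.

**Lemma 4.** Let $\mathcal V$ be a real space of functions on a finite set $W$, with $\dim\mathcal V\le B$. There is $\nu:W\to[0,1]$, equal to 1 on at least half of $W$, such that

$$\|\nu f\|_\infty^2\le2B\,\|\nu f\|_2^2\qquad\text{for all }f\in\mathcal V.$$

*Proof.* Write the members of $\mathcal V$ as $f(a)=c\cdot v_a$ with $c,v_a\in\mathbb R^B$. Put $\beta=2B/|W|$. For $\epsilon>0$, maximize

$$\beta\sum_a\ln t_a-\ln\det\Sigma,\qquad\Sigma=\epsilon I+\sum_at_av_av_a^{\mathsf T},$$

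over $t\in(0,1]^W$. The maximum is attained, because the objective tends to $-\infty$ when any $t_a\to0$.

At the maximum, $\tau_a=t_av_a^{\mathsf T}\Sigma^{-1}v_a$ satisfies $\tau_a\le\beta$, with equality whenever $t_a<1$. Since $\sum_a\tau_a\le B$, at most half of the $t_a$ are below 1. By Cauchy–Schwarz,

$$t_a(c\cdot v_a)^2\le\tau_a\,c^{\mathsf T}\Sigma c\le\beta\Big(\epsilon|c|^2+\sum_bt_b(c\cdot v_b)^2\Big).$$

Let $\epsilon\to0$ along a subsequence on which $t$ converges, and take $\nu=\sqrt t$. ∎

### The profiles

**Lemma 5.** Fix $r\ge0$ and $0<w\le1$. Assume (3), and let $D$ be subexponential. Put

$$k=4r+12,\qquad M=(2D)^{6k},\qquad h=\lceil300\ln(12M)\rceil .$$

For all large $T$, each classifier with margin $\Gamma$ admits even functions $H_0,H_1:\mathbb R\to[0,\infty)$ of class $C^{2r+2}$ with the following properties.

(a) $|H_\ell^{(j)}|\le2M$ for $j\le2r+2$.

(b) $H_0(\vartheta)+H_1(\vartheta)\ge w^{h+T}$ for $|\vartheta|\le1/(4M)$.

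(c) Fix $u>0$ with $(1-u)/(1+u)$ in the interior of $Y_\ell$. For all large $T$, uniformly in the classifier,

$$H_\ell-H_{1-\ell}\ge\Gamma\,(H_0+H_1)\qquad\text{at }\vartheta=\sqrt{su}.$$

*Proof.* Write the input as $(a,b,0^T)$, where $b$ consists of the last $h$ data bits. We have $h=o(T)$ and $160k\le1920(r+1)$. By (3), for large $T$ we can split $a$ into $k$ blocks as required for Lemma 3.

**Step 1: reweighting.** In a Hermitian operator basis, the map applied by block $t$ is a real $D^2\times D^2$ matrix depending on $a_t$. Let $\mathcal V_t$ be the span of its entries, so $\dim\mathcal V_t\le B=D^4$. Let $Z(a)$ be the trace of the memory after reading $a$. By (1), $Z>0$. The function $Z$, and each $F_\ell(\,\cdot\,,b,0^T)$ with $b$ fixed, lies in $\bigotimes_t\mathcal V_t$.

Apply Lemma 4 to each block. Put $\nu(a)=c\prod_t\nu_t(a_t)$, with $c>0$ chosen so that $\mathbb E[\nu Z]=1$. Choose an orthonormal basis $\{e_{t,i}\}_i$ of $\nu_t\mathcal V_t$. Applying the inequality of Lemma 4 to $\sum_ie_{t,i}(a_t)\,e_{t,i}$ shows that

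$$\sum_ie_{t,i}(a_t)^2\le2B\qquad\text{for every }a_t.$$

Hence every $G\in\bigotimes_t\nu_t\mathcal V_t$ satisfies $\|G\|_\infty\le(2B)^{k/2}\|G\|_2$. Combining this with $\|G\|_2^2\le\|G\|_\infty\|G\|_1$ gives

$$\|G\|_2\le(2B)^{k/2}\|G\|_1.$$

The expansion of $G$ in the product basis has at most $B^k$ terms, and each factor is bounded by $\sqrt{2B}$. Thus Lemma 3 applies with $\Lambda=(2B)^{3k/2}\|G\|_1$. Since $2^{k+1}(2B)^{3k/2}\le M$, we obtain for these $G$, along every unit-speed geodesic,

$$|p_G^{(j)}|\le M\qquad\text{whenever }\|G\|_1\le1\text{ and }j\le2r+2.\tag{S3}$$

**Step 2: choice of $b$.** Since $\int p_{\nu Z}=1$, there is a point $g_*$ with $p_{\nu Z}(g_*)\ge1$. Take $\eta=1/(8M)$. Then

$$e^{-h/100}\le(12M)^{-3}<\eta^3/3 .$$

By Lemma 2, we can fix $b$ so that its rotation $S$ is within $1/(4M)$ of $g_*^{-1}$. Define

$$G_\ell(a)=\nu(a)F_\ell(a,b,0^T),\qquad g_\vartheta=S^{-1}e^{i\vartheta\sigma_x},\qquad H_\ell(\vartheta)=p_{G_\ell}(g_\vartheta)+p_{G_\ell}(g_{-\vartheta}).$$

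**Step 3: verification.** The functions $H_\ell$ are even and nonnegative. Equation (1) gives

$$w^{h+T}\nu Z\le G_0+G_1\le\nu Z.$$

The right inequality implies $\|G_\ell\|_1\le1$, so (a) follows from (S3).

For $|\vartheta|\le1/(4M)$, both points $g_{\pm\vartheta}$ are within $1/(2M)$ of $g_*$. By (S3), $p_{\nu Z}\ge\frac12$ at these points. The left inequality then gives (b).

For (c), let $\vartheta=\sqrt{su}$ and suppose that $\kappa(a,g_{\pm\vartheta})>0$. The full rotation $SV(a)$ is within $ks$ of $e^{\pm i\vartheta\sigma_x}$, so its angle differs from $\sqrt{su}$ by at most $ks=o(\sqrt s)$. By (S1), $y(a,b,0^T)\to(1-u)/(1+u)$, uniformly over such $a$.

For large $T$, all these inputs therefore belong to the dataset with label $\ell$. Each satisfies $G_\ell-G_{1-\ell}\ge\Gamma(G_0+G_1)$. Averaging against $\kappa(a,g_\vartheta)+\kappa(a,g_{-\vartheta})$ proves (c). ∎

## Proof of Theorem 1: Collapse above the Critical Weight

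**Upper bound.** Consider a classifier with $\Gamma>0$, and apply Lemma 5 with $r=0$. Fix $u_0,u_1$ as in part (c) for the two labels, and put $\vartheta_\ell=\sqrt{su_\ell}$. Since $M=e^{o(T)}$, both angles are below $1/(4M)$ for large $T$.

The function $\Delta=H_0-H_1$ is even and satisfies $|\Delta''|\le4M$. Hence $|\Delta(\vartheta)-\Delta(0)|\le2M\vartheta^2$. Together with (b) and (c), this gives

$$2\Gamma w^{h+T}\le\Delta(\vartheta_0)-\Delta(\vartheta_1)\le2Ms\,(u_0+u_1).$$

Thus $\Gamma\le(u_0+u_1)Mw^{-h}(w_c/w)^T$. The prefactor is at most $(2D)^{C(w,\gamma)}$.

**Lower bound.** A single memory qubit suffices. Use the gates of Lemma 1 on the data sites, and take $\tau=\pi/2$ on the first $T-1\ge1$ blank sites. The memory is then proportional to $\operatorname{diag}(w^{T-1}|\alpha|^2,|\zeta|^2)$.

Put $\epsilon=s/w^{T-1}\le1$ and $t=(1+\epsilon)/2$. Choose the last gate so that

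$$|0\rangle|0\rangle\mapsto\big(\sqrt t\,|0\rangle+\sqrt{1-t}\,|1\rangle\big)|+\rangle,\qquad|1\rangle|0\rangle\mapsto|1\rangle|-\rangle,$$

where the memory is written first. Both outgoing states receive weight $(1+w)/2$. With $u$ as in (S1), we get $P(0|x)=t/(1+\epsilon u)$, and so

$$P(0|x)-P(1|x)=\frac{\epsilon(1-u)}{1+\epsilon u}=\epsilon\,y(x)\,\frac{1+u}{1+\epsilon u}.$$

The case $\alpha=0$ follows by continuity. The last fraction is at least 1, so the margin is at least $\gamma\epsilon=\gamma w(w_c/w)^T$. ∎

## Proof of Theorem 2: Quantization of the Optimal Margin

**Upper bound.** This part uses only $w>w_c^{r+1}$ and holds for every subexponential $D$. Take any sequence of classifiers, with $T\to\infty$, whose margins converge to some $\Gamma_\infty$.

By Lemma 5(a), evenness and Taylor's theorem, there are real polynomials $Q_{\ell,T}$ of degree at most $r$ such that

$$\big|H_\ell(\sqrt{su})-Q_{\ell,T}(u)\big|\le M(su)^{r+1}\qquad(u\ge0).$$

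Let $N_T$ be the largest absolute value of a coefficient of $Q_{0,T}$ or $Q_{1,T}$. Lemma 5(b) at $\vartheta=0$ gives $N_T\ge w^{h+T}/2$. Therefore

$$\frac{Ms^{r+1}}{N_T}\le2Mw^{-h}\left(\frac{w_c^{r+1}}{w}\right)^{T}\longrightarrow0,$$

because $Mw^{-h}=e^{o(T)}$.

Pass to a subsequence on which $Q_{\ell,T}/N_T\to P_\ell$ coefficientwise. The polynomials $P_0$ and $P_1$ are not both zero. For each fixed $u\ge0$,

$$H_\ell(\sqrt{su})/N_T\to P_\ell(u).$$

Hence both polynomials are nonnegative on $[0,\infty)$, and their sum is not identically zero. Define

$$R(y)=\frac{P_0(u)-P_1(u)}{P_0(u)+P_1(u)},\qquad u=\frac{1-y}{1+y}.$$

This rational function has degree at most $r$. It satisfies $|R|\le1$ at all but finitely many points of $[-1,1]$. Its singularities there are thus removable, and $R\in\mathcal R_r$.

Taking the limit in Lemma 5(c) gives $(-1)^\ell R\ge\Gamma_\infty$ at all but finitely many interior points of $Y_\ell$. By continuity this holds on all of $Y_\ell$. Hence $\Gamma_\infty\le\Gamma_r$.

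**Lower bound.** As in Ref. [8], we encode polynomials in amplitudes. Here we must also match the degree exactly and control the probability of the useful branch.

A fair coin has margin zero, so it suffices to realize each nonconstant $R\in\mathcal R_r$. We may assume that $R$ has degree exactly $r$, since the conditions $w<w_c^r$ and $D\ge2^{r+2}$ persist when $r$ decreases.

Write $R=N(u)/Q(u)$ in lowest terms. Because $R$ is bounded on $u\in[0,\infty)$, the denominator has degree $r$ and no zero there. After choosing its sign, $Q(u)\ge c_1(1+u)^r$ for $u\ge0$, with $c_1>0$. The polynomials $P_\ell=(Q+(-1)^\ell N)/2$ are nonnegative on $[0,\infty)$.

We use the classical Markov–Lukács representation by real polynomials,

$$P_\ell(u)=a_\ell(u)^2+u\,b_\ell(u)^2,\qquad2\deg a_\ell\le r,\quad2\deg b_\ell+1\le r.$$

To see this, note that polynomials of the form $a^2+ub^2$ are closed under multiplication. A polynomial nonnegative on $[0,\infty)$ is a nonnegative constant times a product of factors $u+c$ with $c\ge0$ and factors

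$$(u-\omega)(u-\bar\omega)=(u-|\omega|)^2+2(|\omega|-\operatorname{Re}\omega)\,u.$$

All of these have the required form. The degree bounds hold because leading terms cannot cancel.

Put $p=\lceil r/2\rceil$ and $p'=\lfloor r/2\rfloor$. On the data sites, use the construction of Lemma 1 to apply $V_j^{x_j}$ to $p$ memory qubits and its complex conjugate to $p'$ others. Up to an input-independent weight, the memory ends in a unit vector $\psi(x)$. Its entries include

$$\alpha^{p-i}\zeta^i\,\bar\alpha^{p'-j}\bar\zeta^j\qquad(0\le i\le p,\ 0\le j\le p').$$

Assume $\alpha\ne0$; the remaining case follows by continuity. Set $z=\zeta/(\sqrt s\,\alpha)$ and $A=s^{r/2}\alpha^p\bar\alpha^{p'}$. Then $|z|^2=u$, and $Az^i\bar z^j$ is the displayed entry multiplied by $s^{(r-i-j)/2}\le1$. Hence there is a $4\times2^r$ matrix $C$, independent of $x$ and with norm bounded independently of $T$, such that

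$$C\psi(x)=A\,\big(a_0(u),\ z\,b_0(u),\ a_1(u),\ z\,b_1(u)\big)^{\mathsf T}.$$

Choose a constant $c_2>0$ with $\|c_2C\|\le1$. The map

$$\psi\mapsto c_2C\psi\ \oplus\ \big(I-c_2^2C^\dagger C\big)^{1/2}\psi$$

is an isometry into a space of dimension $4+2^r\le D$. Extend it to a unitary on the memory and absorb this unitary into gate $n$.

At every blank site, flip the outgoing qubit exactly when the memory is outside the first four coordinates. In the final measurement, assign the first two coordinates to label 0 and all others to label 1. Up to a common factor,

$$F_\ell(x)=c_2^2|A|^2P_\ell(u)+J_\ell(x),\qquad0\le J_\ell(x)\le w^T.$$

The main terms sum to

$$c_2^2|A|^2Q(u)\ge c_1c_2^2\big(s|\alpha|^2+|\zeta|^2\big)^r\ge c_1c_2^2\,s^r.$$

Consequently, uniformly in $x$,

$$P(0|x)-P(1|x)=R(y(x))+O\big((w/w_c^r)^T\big).$$

The error tends to zero for $w<w_c^r$. Taking the supremum over $R$ gives $\liminf_T\Gamma^*(w,D)\ge\Gamma_r$. ∎

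## Proof of Theorem 3: Chance-Level Loss without Postselection

At $w=1$ we have $P(\ell|x)=F_\ell(x)$, and no reweighting is needed. Split all $n$ data bits into $k=12$ blocks as in Lemma 3. Expand the memory in matrix units at the 11 cuts between blocks. This writes $F_0$ as a sum of $D^{22}$ products of block functions. Each factor has modulus at most 1, because channels contract the trace norm. By Lemma 3, both $p_{F_0}$ and $p_1$ are $O(D^{22})$-Lipschitz.

Let $A_\ell\subset\mathcal G$ be the set on which $y\in I_\ell$. By (S1), it is defined by an interval of angles whose endpoints and length are $\Theta(\sqrt s)$. The set $\{g:\vartheta(g)\le t\}$ has Haar measure $\sin^2t$, so $A_\ell$ has measure $\Theta(s)$.

If exactly one of $V(x)$ and $\widetilde V$ lies in $A_\ell$, then $\vartheta(\widetilde V)$ is within $12s$ of an endpoint of this interval. Since $p_1\le\frac54$, that event has probability $O(s^{3/2})$. Using also $p_1\ge\frac34$ and $0\le F_0\le1$, we obtain

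$$\mathbb E\big[F_0(x)\,\big|\,V(x)\in A_\ell\big]=\frac{\int_{A_\ell}p_{F_0}}{\int_{A_\ell}p_1}+O(\sqrt s).\tag{S4}$$

Write $g=e^{i\varphi\sigma_z}e^{i\vartheta\sigma_x}e^{i\varphi'\sigma_z}$. Under Haar measure, $\varphi$ and $\varphi'$ may be taken uniform and independent of each other and of $\vartheta$. Let $\bar p(\vartheta)$ denote the average of $p$ over these two angles.

For $p=p_{F_0}$ and for $p=p_1$, the mean of $p$ over $A_\ell$ is $\bar p(0)+O(D^{22}\sqrt s)$. Thus, for both labels, (S4) equals

$$\frac{\bar p_{F_0}(0)}{\bar p_1(0)}+O(D^{22}\sqrt s).$$

The leading term does not depend on $\ell$. Therefore, under the distribution in the theorem,

$$\mathbb E\,P(\ell|x)=\tfrac12+\tfrac12\big(\mathbb E[F_0\mid A_0]-\mathbb E[F_0\mid A_1]\big)\le\tfrac12+CD^{22}\sqrt s.$$

The bound on the loss follows from Jensen's inequality and $-\ln(\frac12+\delta)\ge\ln2-2\delta$. ∎
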